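\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}^{1,1}_{\mu,L}(\RR^n)}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Optimal Exact Worst-Case Linear Convergence Rate\\ for the Proximal Gradient Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the exact contraction theorem of Zhang and Zhang for the proximal gradient norm to a proximal gradient method with averaging, and from subdifferentials to all maximal monotone operators. With $N$ gradients and $N$ proximal steps, the exact factor drops from $(\frac{L-\mu}{L+\mu})^N$ to an explicit number $\tau_N<2(1-\sqrt{\mu/L})^N$. No span method with continuously adapted coefficients has a smaller factor, and no deterministic method gains a factor of two. As a consequence, we obtain the exact minimax distance to the solution in terms of the initial proximal gradient norm.
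\end{abstract}

\noindent\textbf{Keywords} linear convergence $\cdot$ proximal gradient norm $\cdot$ monotone inclusion $\cdot$ oracle complexity

\noindent\textbf{Mathematics Subject Classification} 90C25 $\cdot$ 90C60 $\cdot$ 47H05

\section{Introduction}
Consider the proximal gradient (PG) method for $\varphi=f+g$, where $f$ is $L$-smooth and $\mu$-strongly convex and $g$ is convex. Taylor, Hendrickx and Glineur \cite{THG18} found its exact rates for the distance, the objective value and the residual. Zhang and Zhang \cite{ZZ} treated the proximal gradient $\cG_t$, whose norm can be computed and used as a stopping test. Their main theorem says that a step $x\mapsto x^+$ of size $t$ satisfies
\begin{equation}\label{eq:ZZ}
\|\cG_t(x^+)\|\le d(0,\partial\varphi(x^+))\le\rho(t)\|\cG_t(x)\|\le\rho(t)\,d(0,\partial\varphi(x)),
\end{equation}
where $\rho(t)=\max\{|1-Lt|,|1-\mu t|\}\ge\frac{L-\mu}{L+\mu}$. Quadratics attain $\rho(t)$ at every step, so a better rate requires a change in the iteration. We ask how small the factor in \eqref{eq:ZZ} can be made with $N$ gradients and $N$ proximal steps.

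Two lines of work come closest. For the distance to the minimizer, the method ITEM \cite{TD} attains the optimal factor $\tau_N$ \cite{DT}, and Prox-ITEM \cite{UBDT} retains it for composite problems. For the gradient norm with $g=0$, the same factor is attained by ITEM-GG, the H-dual of ITEM in the sense of \cite{KOPR,SW}. This is the unique optimal nonadaptive span method; see \cite[Section 5.2]{VGGT}. To our knowledge, the factor $\tau_N$ has not been obtained for the proximal gradient norm or the residual when $g\ne0$.

We obtain it by adding an averaging step to the PG method. The resulting theorem contains \eqref{eq:ZZ} as a special case, and it holds with any maximal monotone operator in place of $\partial g$. We then extend the optimality of $\tau_N$ to methods whose coefficients depend continuously on the observed data. For arbitrary deterministic methods we prove optimality within a factor of two; the exact constant for that class is not determined here. When the final error is instead the distance to the solution, our upper and lower bounds agree exactly over all deterministic methods.

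\section{Notations and preliminaries}
\subsection{Notations and definitions}
Let $0\le\mu<L$, and put $q=\mu/L$ and $\nu=\sqrt q$. We write $\cS$ for the class of $L$-smooth, $\mu$-strongly convex functions on $\RR^n$. Our problem is
\begin{equation}\label{eq:P}
0\in\nabla f(x)+M(x),
\end{equation}
where $f\in\cS$ and $M$ is maximal monotone. With the resolvent $J_{tM}=(I+tM)^{-1}$, define
\[
\cG_t(x)=t^{-1}\bigl(x-J_{tM}(x-t\nabla f(x))\bigr),\qquad R(x)=d\bigl(0,\nabla f(x)+M(x)\bigr),
\]
where $d(0,\emptyset)=+\infty$. If $M=\partial g$ with $g$ proper, closed and convex, then $J_{tM}=\mathbf{prox}_{tg}$ and $R(x)=d(0,\partial\varphi(x))$.

For $\mu>0$, set
\begin{equation}\label{eq:sigma}
\sigma_0=1,\qquad \sigma_j=\frac{\sigma_{j-1}+\sqrt{q(\sigma_{j-1}^2-1+q)}}{1-q},\qquad \tau_N=\frac1{\sigma_N}.
\end{equation}
The sequence $\sigma_j$ is strictly increasing, and $\sigma_j$ is the largest solution of
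\begin{equation}\label{eq:F}
F(\sigma)=\sigma_{j-1},\qquad\text{where } F(\sigma):=\sigma-\sqrt{q(\sigma^2-1)}.
\end{equation}

To a pair $(x,y)\in\RR^n\times\RR^n$ we attach the coordinates
\begin{equation}\label{eq:zu}
u=\frac{y-\mu x}{L-\mu},\qquad z=x-u.
\end{equation}
The function $h=(f-\frac\mu2\|\cdot\|^2)/(L-\mu)$ is convex and $1$-smooth, and $y=\nabla f(x)$ means $u=\nabla h(x)$. In these coordinates the interpolation theorem \cite[Theorem 4]{THG17} reads as follows. Finitely many triples $(x_i,y_i,f_i)$ satisfy $y_i=\nabla f(x_i)$ and $f_i=f(x_i)$ for some $f\in\cS$ if and only if
\begin{equation}\label{eq:interp}
\psi_i\ge\psi_j+\ip{u_j}{z_i-z_j}\quad\text{for all }i,j,\qquad\text{where }
\psi_i=\frac{f_i-\frac\mu2\|x_i\|^2}{L-\mu}-\frac12\|u_i\|^2.
\end{equation}

\subsection{The proximal gradient algorithm with averaging}
Choose step sizes $t_k>0$ and numbers $L_k\in(\mu,L]$ for $0\le k<N$. Put $\beta_0=0$ and
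\begin{gather*}
\omega_k=1-\frac{L_k}L,\qquad \beta_{k+1}=\frac{\omega_k}{L_k-\mu},\qquad \alpha_k=t_k-\beta_{k+1}(1-\mu t_k),\\
\rho_k=\max\{|1-L_kt_k|,|1-\mu t_k|\},\qquad \lambda_k=\frac{2(L_k-\mu)}{\rho_kt_k}.
\end{gather*}
We call the parameters \emph{admissible} if
\begin{equation}\label{eq:adm}
\alpha_k>0\ \text{ and }\ \alpha_k\ge\beta_k\quad(0\le k<N),\qquad
\omega_k\lambda_{k+1}\le\rho_k^2\lambda_k\quad(0\le k<N-1).
\end{equation}
Starting from $(\bar x_0,\bar y_0)=(x_0,\nabla f(x_0))$, the algorithm performs
\begin{equation}\label{eq:alg}
\begin{aligned}
v_{k+1}&=J_{\alpha_kM}(\bar x_k-\alpha_k\bar y_k),& G_k&=(\bar x_k-v_{k+1})/\alpha_k,\\
x_{k+1}&=\bar x_k-t_kG_k,& e_k&=(\nabla f(x_{k+1})-\bar y_k+\mu t_kG_k)/(L-\mu),\\
\bar x_{k+1}&=x_{k+1}-\omega_ke_k,\qquad& \bar y_{k+1}&=\nabla f(x_{k+1})-\omega_kLe_k.
\end{aligned}
\end{equation}
In the coordinates \eqref{eq:zu}, the last line averages the new $u$ with the old one and keeps the new $z$. Computing $x_N$ takes $N$ gradients and $N$ resolvents.

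If every $L_k$ equals $L$, then $\omega_k=\beta_k=0$ and $\alpha_k=t_k$. In that case all positive step sizes are admissible and \eqref{eq:alg} is the PG method.

\subsection{Two key lemmas}
The first lemma concerns $M$. The inequalities \eqref{eq:order} that follow from it are standard.

\begin{lemma}\label{lem:mono}
Let $s\in M(v)$, $s'\in M(v')$ and $y\in\RR^n$, and put $m=y+s$, $m'=y+s'$. If $v'-v=-\alpha m'-\beta m$ with $\alpha>0$ and $|\beta|\le\alpha$, then $\|m'\|\le\|m\|$. In particular,
\begin{equation}\label{eq:order}
\|\cG_\alpha(x)\|\le\|\cG_t(x)\|\le R(x),\qquad 0<t\le\alpha.
\end{equation}
\end{lemma}
\begin{proof}
Monotonicity gives
\[
0\ge2\ip{m'-m}{\alpha m'+\beta m}=(\alpha+\beta)(\|m'\|^2-\|m\|^2)+(\alpha-\beta)\|m'-m\|^2.
\]
This proves the claim if $\alpha+\beta>0$, and it forces $m'=m$ otherwise. For \eqref{eq:order}, let $y=\nabla f(x)$. The first inequality is the case $m=\cG_t(x)$, $m'=\cG_\alpha(x)$, $\beta=-t$. The second is the case $v=x$, $m'=\cG_t(x)$, $(\alpha,\beta)=(t,0)$.
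\end{proof}

The second lemma concerns $f$, and is a form of the classical averaging rule for approximate subgradients. Since $h$ is convex and $1$-smooth, $\chi=h^*-\frac12\|\cdot\|^2$ is proper, closed and convex. Using \eqref{eq:zu}, define the Fenchel gap
\[
\cE(x,y)=E(z,u):=\chi^*(z)+\chi(u)-\ip zu\ge0.
\]
If $y=\nabla f(x)$, then $x\in\partial h^*(u)$, so $z\in\partial\chi(u)$ and $\cE(x,y)=0$.

\begin{lemma}\label{lem:gap}
Let $\cE(\bar x,\bar y)<\infty$ and $x\in\RR^n$. Put
\[
e=\frac{\nabla f(x)-\bar y-\mu(x-\bar x)}{L-\mu},\qquad D=\cE(\bar x,\bar y)+\ip e{x-\bar x-e}.
\]
Then $D\ge0$, and $\cE(x-\omega e,\nabla f(x)-\omega Le)\le\omega D$ for all $\omega\in[0,1]$.
\end{lemma}
\begin{proof}
Let $(z,u)$ and $(\bar z,\bar u)$ be the coordinates of $(x,\nabla f(x))$ and $(\bar x,\bar y)$. Then $u-\bar u=e$ and $z-\bar z=x-\bar x-e$. As $E(z,u)=0$,
\[
E(z,\bar u)+E(\bar z,u)=E(\bar z,\bar u)+\ip{z-\bar z}{u-\bar u}=D.
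\]
Hence $0\le E(z,\bar u)\le D$. The pair $(x-\omega e,\nabla f(x)-\omega Le)$ has coordinates $(z,(1-\omega)u+\omega\bar u)$. By convexity of $E(z,\cdot)$, its gap is at most $\omega E(z,\bar u)\le\omega D$.
\end{proof}

\section{Main result and implications}
We first prove the rate, then its optimality, and finally a consequence for the distance to the solution.

\subsection{Main result}
Averaging allows the constant $L$ in \eqref{eq:ZZ} to be replaced by the smaller numbers $L_k$.

\begin{theorem}\label{thm:main}
Let $f\in\cS$ and let $M$ be maximal monotone. Run \eqref{eq:alg} with admissible parameters and $L_{N-1}=L$, and put $\tau=\prod_{k<N}\rho_k$. Then, for $0<t\le\alpha_0$,
\begin{equation}\label{eq:main}
\|\cG_t(x_N)\|\le R(x_N)\le\tau\|\cG_t(x_0)\|\le\tau R(x_0).
\end{equation}
The factor is exact if $t_k\le2/(L_k+\mu)$ for all $k$, or if $t_k\ge2/(L_k+\mu)$ for all $k$.

In particular, let $\mu>0$ and
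\begin{equation}\label{eq:opt}
L_k=\mu\,\frac{\sigma_{N-k}+\sigma_{N-k-1}}{\sigma_{N-k}-\sigma_{N-k-1}},\qquad t_k=\frac2{L_k+\mu}.
\end{equation}
Then $\alpha_0\ge2/(L+\mu)$, and \eqref{eq:main} holds with the exact factor
\begin{equation}\label{eq:tau}
\tau=\tau_N\le\frac{2}{1+\sqrt q}\,(1-\sqrt q)^N.
\end{equation}
Moreover, $\tau_1=\frac{L-\mu}{L+\mu}$, and $\tau_N<(\frac{L-\mu}{L+\mu})^N$ for every $N\ge2$.
\end{theorem}

\begin{proof}
\emph{The resolvent step.} We have $s_{k+1}:=G_k-\bar y_k\in M(v_{k+1})$. Put $m_{k+1}=\bar y_{k+1}+s_{k+1}$. Substitution in \eqref{eq:alg} gives
\begin{equation}\label{eq:ids}
m_{k+1}=(1-\mu t_k)G_k+(L_k-\mu)e_k,\qquad
\bar x_{k+1}+\beta_{k+1}m_{k+1}=\bar x_k-\alpha_kG_k=v_{k+1}.
\end{equation}
For $k\ge1$ it follows that $v_{k+1}-v_k=-\alpha_kG_k-\beta_km_k$. Since $G_k=\bar y_k+s_{k+1}$ and $m_k=\bar y_k+s_k$, Lemma \ref{lem:mono} yields
\begin{equation}\label{eq:back}
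\|G_k\|\le\|m_k\|,\qquad 1\le k<N.
\end{equation}

\emph{The gradient step.} Let $\cE_k=\cE(\bar x_k,\bar y_k)$ and $D_k=\cE_k-\ip{e_k}{e_k+t_kG_k}$. We have $\cE_0=0$, and Lemma \ref{lem:gap} gives inductively $D_k\ge0$ and $\cE_{k+1}\le\omega_kD_k<\infty$.

Put $c=1-t_k(L_k+\mu)/2$ and $r=t_k(L_k-\mu)/2$, so that $\rho_k=|c|+r$. By \eqref{eq:ids},
\[
\|m_{k+1}-cG_k\|^2=(L_k-\mu)^2\|e_k+\tfrac{t_k}2G_k\|^2=r^2\|G_k\|^2+(L_k-\mu)^2(\cE_k-D_k).
\]
The triangle and Cauchy--Schwarz inequalities now give
\begin{align*}
\|m_{k+1}\|^2&\le(|c|+r)\Bigl(|c|\,\|G_k\|^2+\frac1r\|m_{k+1}-cG_k\|^2\Bigr)\\
&=\rho_k^2\|G_k\|^2+\rho_k^2\lambda_k(\cE_k-D_k).
\end{align*}
With $V_k=\|G_k\|^2+\lambda_k\cE_k$, this reads
\begin{equation}\label{eq:step}
\|m_{k+1}\|^2+\rho_k^2\lambda_kD_k\le\rho_k^2V_k.
\end{equation}

\emph{Combining the steps.} For $k<N-1$, condition \eqref{eq:adm} gives $\lambda_{k+1}\cE_{k+1}\le\rho_k^2\lambda_kD_k$. Together with \eqref{eq:back} and \eqref{eq:step}, this shows $V_{k+1}\le\rho_k^2V_k$. Since $V_0=\|\cG_{\alpha_0}(x_0)\|^2$, one more use of \eqref{eq:step} gives
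\begin{equation}\label{eq:total}
\|m_N\|^2+\rho_{N-1}^2\lambda_{N-1}D_{N-1}\le\tau^2\|\cG_{\alpha_0}(x_0)\|^2.
\end{equation}
So far only admissibility has been used. The assumption $L_{N-1}=L$ gives $v_N=\bar x_N=x_N$ and $\bar y_N=\nabla f(x_N)$. Thus $m_N\in\nabla f(x_N)+M(x_N)$, and \eqref{eq:main} follows from \eqref{eq:total} and \eqref{eq:order}.

\emph{Exactness.} Take $M=0$, $x_0=0$ and $f(x)=\frac\ell2\|x\|^2+\ip bx$ with $b\ne0$ and $\ell\in\{\mu,L\}$. By induction, $G_k=\bar y_k=\nabla f(\bar x_k)$, with $e_k=0$ if $\ell=\mu$ and $e_k=-t_kG_k$ if $\ell=L$. By \eqref{eq:ids}, step $k$ multiplies $\bar y_k$ by $1-\mu t_k$ or $1-L_kt_k$, respectively. This gives equality throughout \eqref{eq:main} in the two stated regimes.

\emph{The choice \eqref{eq:opt}.} Whenever $t_k=2/(L_k+\mu)$, the definitions reduce to
\begin{equation}\label{eq:bal}
\rho_k=\frac{L_k-\mu}{L_k+\mu},\qquad \lambda_k=(L_k+\mu)^2,\qquad \alpha_k=\frac{1+L_k/L}{L_k+\mu}.
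\end{equation}
The last expression decreases in $L_k$, so it is at least $2/(L+\mu)$ for $L_k\le L$.

Let $d_j=\sqrt{q(\sigma_j^2-1)}$. By \eqref{eq:F}, $d_j=\sigma_j-\sigma_{j-1}$ for $j\ge1$. With $j=N-k$ we find
\[
\frac{L_k}L=\frac{\sigma_j^2-\sigma_{j-1}^2}{\sigma_j^2-1},\qquad
\omega_k=\frac{d_{j-1}^2}{d_j^2},\qquad
L_k-\mu=\frac{2\mu\sigma_{j-1}}{d_j},\qquad
L_k+\mu=\frac{2\mu\sigma_j}{d_j}.
\]
Hence $\mu<L_k\le L$, with $L_k=L$ exactly when $k=N-1$. For $k<N-1$ we get $L_k-\mu=\sqrt{\omega_k}\,(L_{k+1}+\mu)$, and therefore
\[
\omega_k\lambda_{k+1}=\rho_k^2\lambda_k,\qquad \beta_{k+1}=\frac{\sqrt{\omega_k}}{L_{k+1}+\mu}\le\alpha_{k+1}.
\]
So the parameters are admissible. As $\rho_k=\sigma_{j-1}/\sigma_j$, the product $\tau$ equals $\tau_N$. The comparison with $\frac{L-\mu}{L+\mu}$ follows from \eqref{eq:bal}.

Finally, write $2\sigma_j=w_j+1/w_j$ with $w_j\ge1$. Then $w_j\ge w_1=\frac{1+\nu}{1-\nu}$ for $j\ge1$, and \eqref{eq:F} gives
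\[
w_{j-1}+\frac1{w_{j-1}}=(1-\nu)w_j+\frac{1+\nu}{w_j}\le(1-\nu)w_j+\frac1{(1-\nu)w_j}.
\]
Since $(1-\nu)w_j\ge1$, we conclude that $w_{j-1}\le(1-\nu)w_j$. Thus $2\sigma_N\ge w_N\ge(1+\nu)(1-\nu)^{-N}$, which is \eqref{eq:tau}.
\end{proof}

\begin{remark}
The case $N=1$, $M=\partial g$, $t=t_0$ is \eqref{eq:ZZ}. With \eqref{eq:opt}, any $N\ge\sqrt{L/\mu}\,\ln(2\|\cG_t(x_0)\|/\varepsilon)$ guarantees $R(x_N)\le\varepsilon$, whereas the count given by \eqref{eq:ZZ} grows like $L/\mu$. The parameters depend on $N$, but a sufficient $N$ can be computed at $x_0$.
\end{remark}

\begin{remark}
For $M=0$ and the choice \eqref{eq:opt}, the rate is that of ITEM-GG, and the uniqueness result in \cite{VGGT} identifies the two methods. For $M=\partial g$, a direct conversion of the Prox-ITEM bound \cite[Theorem 2.1]{UBDT} bounds the final $\|\cG_{1/L}\|$ by $(2L/\mu)\tau_NR(x_0)$. Appending gradient-norm methods such as those of \cite{LPR} reduces this loss at the price of more iterations. Theorem \ref{thm:main} removes the loss with no extra iteration. Unlike those analyses, it uses no values of $g$, so it also covers variational inequalities and saddle point problems of the form \eqref{eq:P}.
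\end{remark}

\subsection{Optimality of the rate}
From now on $\mu>0$, and $x_*$ is the solution of \eqref{eq:P}. For lower bounds it suffices to take $M=0$. Then $\|\cG_t\|=R=\|\nabla f\|$, and resolvent calls carry no information.

A \emph{continuous span method} has the form
\begin{equation}\label{eq:span}
x_k=x_0-\sum_{j<k}h_{kj}\nabla f(x_j),\qquad 1\le k\le N,
\end{equation}
where each $h_{kj}$ is a continuous function of the values $(f(x_i))_{i<k}$ and of the Gram matrix of $(\nabla f(x_i))_{i<k}$. We require it to be defined for all real values and all positive semidefinite matrices with positive first entry.

\begin{theorem}\label{thm:low}
Let $M=0$ and $N\ge1$. In each statement below, $f\in\cS$ and $\nabla f(x_0)\ne0$.
\begin{enumerate}
\item[(a)] If $n\ge N+1$, then for every continuous span method there is an $f$ with
\[
\|\nabla f(x_N)\|\ge\tau_N\|\nabla f(x_0)\|.
\]
\item[(b)] Let $n\ge2N+3$. For every deterministic method that evaluates $(f,\nabla f)$ at $N$ points and returns $\hat x$, there is an $f$ with
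\[
\|\nabla f(\hat x)\|\ge(1-\sqrt q)^N\|\nabla f(x_0)\|>\tfrac12\tau_N\|\nabla f(x_0)\|.
\]
\item[(c)] In the setting of (b), there is also an $f$ with
\[
\|\hat x-x_*\|\ge\frac{1-q}{2\mu}(1-\sqrt q)^{N-1}\|\nabla f(x_0)\|.
\]
\end{enumerate}
\end{theorem}

For constant coefficients, (a) is due to \cite{VGGT}; see \cite{GJP} for the convex analogue. We include a proof of that case for completeness. It inverts the matrix of multipliers, in the spirit of H-duality \cite{KOPR,SW}. The functions in (b) and (c) come from the family of Drori and Taylor \cite[Theorem 4]{DT}, who asked whether their construction can bound gradient norms \cite[Remark 1]{DT}. For exact lower bounds on the objective value under an initial gradient condition, see \cite{Dro}.

\begin{proof}
By scaling and translation, assume $L=1$ and $x_0=0$.

\emph{(a), constant coefficients.} Suppose that no such $f$ exists. Given vectors $y_0,\dots,y_N$, define $x_k=-\sum_{j<k}h_{kj}y_j$ and take the coordinates \eqref{eq:zu}. Thus $x_k=u_k+z_k$ and $y_k=u_k+qz_k$. By the cyclic monotonicity criterion \cite[Theorem 24.8]{Roc}, the system \eqref{eq:interp} is solvable in the $f_i$ if and only if
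\[
C_\pi:=\sum_i\ip{u_i}{z_i-z_{\pi(i)}}\ge0\quad\text{for every permutation $\pi$ of }\{0,\dots,N\}.
\]
The $C_\pi$ and $\|y_N\|^2-\tau_N^2\|y_0\|^2$ are linear in the Gram matrix $Y$ of the $y_i$. They are never all nonnegative when $Y\succeq0$ and $\operatorname{tr}Y=1$. Indeed, the case $y_0\ne0$ is excluded by assumption, and a run with $y_0=0$ has $Y=0$.

By compactness and the minimax theorem, some convex combination of these linear functions is negative on this whole set. After a small perturbation, all its weights are positive. Normalizing and taking $Y$ of rank one, we get
\begin{equation}\label{eq:cert}
y_N^2-\tau_N^2y_0^2+u^\top\Lambda z<0\qquad\text{for all nonzero }(y_0,\dots,y_N)\in\RR^{N+1}.
\end{equation}
Here $\Lambda$ has negative off-diagonal entries and zero row and column sums.

For $1\le j\le N$, let $\Lambda_j$ be the principal submatrix on $\{j,\dots,N\}$. Its row and column sums are positive, so it has an inverse $W$. For any vector $w$, the entry $(\Lambda_jw)_i$ is at most $w_i$ times the $i$th row sum if $w_i$ is minimal, and at least that product if $w_i$ is maximal. Hence each column of $W$ is nonnegative and largest on the diagonal. The same holds for rows, so
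\begin{equation}\label{eq:maxp}
0\le W_{Nj}\le\min\{W_{jj},W_{NN}\}.
\end{equation}
Put $S_j=\sqrt{1+4q(\Lambda_j^{-1})_{NN}}$ and $S_{N+1}=1$.

We use the following consequence of Sylvester's law of inertia. Let $Q$ be symmetric and invertible with exactly $p$ negative eigenvalues, and negative definite on a $p$-dimensional subspace. Then $\ell^\top Q^{-1}\ell>0$ for every nonzero $\ell$ orthogonal to that subspace. This holds because $Q^{-1}\ell$ lies in the $Q$-orthogonal complement, where $Q$ is positive definite.

Restrict \eqref{eq:cert} to $y_0=\dots=y_{j-1}=0$, so that $x_0=\dots=x_j=0$. The vectors $(y_N,(z_i)_{i\ge j},(u_i)_{i\ge j})$ fill a subspace of dimension $N-j+1$. On it the form $y_N^2+u^\top\Lambda_jz$, which has $N-j+1$ negative eigenvalues, is negative definite. The inverse form takes the value $\xi^2+4\zeta^\top W\eta$ at the functional $\xi y_N+\zeta^\top z+\eta^\top u$. For every real $\delta$, the functional $-y_N+u_N+qz_N-\delta(u_j+z_j)$ vanishes on the subspace. Therefore
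\[
S_j^2-4\delta(W_{jN}+qW_{Nj})+4\delta^2W_{jj}>0\qquad\text{for all }\delta.
\]
With $a=W_{jN}/\sqrt{W_{jj}}$ and $b=W_{Nj}/\sqrt{W_{jj}}\ge0$, this gives $a+qb<S_j$. The Schur complement formula then yields
\[
S_{j+1}^2=S_j^2-4qab\ge(S_j-2qb)^2.
\]
By \eqref{eq:maxp}, $2qb\le2q\sqrt{W_{NN}}=\sqrt{q(S_j^2-1)}$, so $F(S_j)\le S_{j+1}$. Since $F(\sigma)>\sigma_{i-1}$ for $\sigma>\sigma_i$, backward induction gives $S_j\le\sigma_{N+1-j}$. In particular, $S_1\le\sigma_N$.

Now drop the restriction, and put $\tilde z_i=z_i-z_0$ and $\tilde u_i=u_i-u_0$ for $i\ge1$. The form in \eqref{eq:cert} becomes $y_N^2-\tau_N^2y_0^2+\tilde u^\top\Lambda_1\tilde z$. In the variables $(y_0,y_N,\tilde z,\tilde u)$ it has $N+1$ negative eigenvalues. It is negative definite on a subspace of dimension $N+1$, on which $y_0-y_N+\tilde u_N+q\tilde z_N$ vanishes. Hence $S_1^2-\tau_N^{-2}>0$, which contradicts $S_1\le\sigma_N$.

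\emph{(a), continuous coefficients.} Let $\mathcal X$ be the compact convex set of data $X=(Y,f_0,\dots,f_N)$ with
\[
Y\succeq0,\qquad Y_{00}=1,\qquad f_0=0,\qquad Y_{kk}\le B_k,\quad |f_k|\le B_k\quad(1\le k\le N).
\]
The constants $B_k$ are chosen successively. Once $B_1,\dots,B_{k-1}$ are fixed, continuity bounds the coefficients in row $k$ of \eqref{eq:span}, and hence $\|x_k\|$. Smoothness then bounds $\|\nabla f(x_k)\|^2$ and $|f(x_k)|$ for every $f$ with $\|\nabla f(0)\|=1$ and $f(0)=0$. We take $B_k$ to be such a bound.

For $X\in\mathcal X$, freeze the coefficients at the values $h_{kj}(X)$. Let $\Psi(X)$ consist of the data of all runs of the frozen method with $Y_{00}=1$, $f_0=0$ and $Y_{NN}\ge\tau_N^2$. Then $\Psi(X)\subset\mathcal X$ by the choice of the $B_k$, and $\Psi(X)\neq\emptyset$ by the constant case and scaling. By \eqref{eq:interp}, $\Psi(X)$ is described by $Y\succeq0$ and linear constraints whose coefficients are continuous in $X$. So $\Psi$ has convex values and a closed graph.

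Kakutani's fixed point theorem gives an $X\in\Psi(X)$. On a function realizing $X$, induction on $k$ shows that the original method and the frozen method have the same iterates. This proves (a).

\emph{(b) and (c).} Let $T=N+1$ for (b) and $T=N$ for (c). Define positive numbers $a_j,c_j$ by
\begin{gather*}
a_0=\frac1{1-q},\qquad c_0=\frac{1+q}{2q}\,a_0,\qquad a_jc_j=\frac{(1-\nu)^{2(j-1)}}{4q}\quad(1\le j\le T),\\
a_j=\nu c_j\quad(1\le j<T),\qquad a_T=qc_T.
\end{gather*}
They satisfy $qc_j\le a_j\le c_j$ and
\begin{equation}\label{eq:chain}
(a_j-qc_j)(c_j-a_j)=a_{j+1}c_{j+1}\quad(0\le j<T),\qquad 2qc_T=(1-\nu)^{T-1}.
\end{equation}
For orthonormal vectors $b_0,\dots,b_T$, put
\[
c=\sum_{j\le T}c_jb_j,\qquad w_j=q\sum_{i<j}c_ib_i+a_jb_j,\qquad K_k=\operatorname{conv}\{w_0,\dots,w_k\},
\]
and
\[
f(x)=\frac q2\|x\|^2+(1-q)\max_{w\in K_T}\Bigl\{\ip w{x+c}-\frac12\|w\|^2\Bigr\}.
\]
Then $f\in\cS$ and $\nabla f(x)=qx+(1-q)P_{K_T}(x+c)$, where $P$ denotes projection. Since $w_T=qc$, the minimizer is $x_*=-(1-q)c$.

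Suppose that $x\perp b_k,\dots,b_T$. Put $w=P_{K_k}(x+c)$ and $p=x+c-w$. Then $\ip p{b_k}\ge c_k-a_k$, and $\ip p{b_j}=c_j$ for $j>k$. By \eqref{eq:chain},
\[
\ip p{w_{j+1}-w_j}=a_{j+1}c_{j+1}-(a_j-qc_j)\ip p{b_j}\le0,\qquad k\le j<T.
\]
Thus the inequality $\ip p{w_j-w}\le0$, which holds for $j\le k$, holds for all $j$. Hence $w=P_{K_T}(x+c)$, and $f(x)$ and $\nabla f(x)$ depend only on $x$ and $b_0,\dots,b_k$. In particular, $\nabla f(0)=b_0$ has norm one.

We may therefore choose the $b_k$ while the method runs. After query number $k$, counted from zero, choose $b_k$ orthogonal to all queries so far and to the earlier $b_i$. Once $\hat x$ is returned, choose the remaining vectors orthogonal to $\hat x$ as well. This is possible since $n\ge2N+3$, and all answers agree with the final $f$.

In case (c), $\|\hat x-x_*\|\ge\ip{\hat x-x_*}{b_N}=(1-q)c_N$, and \eqref{eq:chain} gives the claim.

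In case (b), take $x=\hat x$ and $k=N$ above. We have $\nabla f(\hat x)=qp+(w-w_T)$ and $\ip p{w-w_T}\ge0$. Hence
\[
\|\nabla f(\hat x)\|\ge\|qp-(w-w_T)\|\ge\ip{qp-w+w_T}{b_T}=2qc_T=(1-\nu)^N.
\]
The comparison with $\tau_N$ is \eqref{eq:tau}.
\end{proof}

\subsection{Implied result}
With constant parameters, \eqref{eq:alg} contracts at the rate $1-\sqrt q$ of the triple momentum method \cite{VFL}. One further resolvent turns this into a distance bound that matches Theorem \ref{thm:low}(c).

\begin{corollary}\label{cor:dist}
Let $f\in\cS$ with $\mu>0$, let $M$ be maximal monotone, and let $N\ge2$. With $N$ gradients and $N$ resolvents one can compute a point $\hat x$ such that
\[
\|\hat x-x_*\|\le\frac{1-q}{2\mu}(1-\sqrt q)^{N-1}\|\cG_t(x_0)\|,\qquad 0<t\le\frac2{L+\mu}.
\]
If $n\ge2N+3$, no deterministic method with $N$ evaluations of $(f,\nabla f)$ and any number of resolvents has a smaller constant.
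\end{corollary}
\begin{proof}
The last claim is Theorem \ref{thm:low}(c). For the first, divide $f$ and $M$ by $L$, so that $L=1$. Run $N-1$ full iterations of \eqref{eq:alg} with $L_k=2\nu-q$ and $t_k=1/\nu$. By \eqref{eq:bal},
\[
\rho_k=1-\nu,\qquad \omega_k=\rho_k^2,\qquad \lambda_k=4q,\qquad \beta_{k+1}=\frac{1-\nu}{2\nu}\le\alpha_k=\alpha_0,\qquad \alpha_0\ge\frac2{1+q}.
\]
So the parameters are admissible. Write $\bar x,\bar y,m,\cE$ for the quantities of index $N-1$. Then \eqref{eq:total} for $N-1$ steps, Lemma \ref{lem:gap} and \eqref{eq:order} give
\begin{equation}\label{eq:stat}
\|m\|^2+4q\cE\le(1-\nu)^{2(N-1)}\|\cG_t(x_0)\|^2.
\end{equation}
Put $b=\frac{1-\nu}2$, $\gamma=\frac{1+q}{2\nu}>1$ and $\theta=\frac{b+1/\gamma}{1+b}\in(0,1)$. Compute
\[
m'=\nu\bigl(\bar x-J_{M/\nu}(\bar x-\bar y/\nu)\bigr),\qquad \Delta=m'-m,\qquad \hat m=m+\theta\Delta,\qquad \hat x=\bar x-\frac\gamma\nu\,\hat m.
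\]

Let $\delta=\nu(x_*-\bar x)$ and $p=\bar y-\nabla f(x_*)$. The inequality $D\ge0$ of Lemma \ref{lem:gap} at $x=x_*$ reads
\begin{equation}\label{eq:star}
\|\delta\|^2+2\gamma\ip\delta p+\|p\|^2\le(1-q)^2\cE.
\end{equation}
The monotone set $\{(\nu(v-\bar x),\bar y+s):s\in M(v)\}$ contains $(\delta,p)$ and $(-m',m')$. By \eqref{eq:ids} it also contains $(bm,m)$. Comparing the last two points gives
\[
Z:=-(1+b)\ip m\Delta-\|\Delta\|^2\ge0.
\]
With $\hat\delta=(1-\theta)bm-\theta m'=-m/\gamma-\theta\Delta$, the other two comparisons give
\[
\ip{\delta-\hat\delta}{p-\hat m}+\theta(1-\theta)Z=(1-\theta)\ip{\delta-bm}{p-m}+\theta\ip{\delta+m'}{p-m'}\ge0.
\]
The left side of \eqref{eq:star} equals $\|\delta+\gamma\hat m\|^2+\|p+\gamma\hat\delta\|^2+2\gamma\ip{\delta-\hat\delta}{p-\hat m}-U$, where
\begin{align*}
U&=\gamma^2\|\hat m\|^2+\gamma^2\|\hat\delta\|^2+2\gamma\ip{\hat\delta}{\hat m}\\
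&=(\gamma^2-1)\bigl(\|m\|^2+2\theta\ip m\Delta\bigr)+2\theta^2\gamma(\gamma-1)\|\Delta\|^2.
\end{align*}
Substituting $\ip m\Delta=-(Z+\|\Delta\|^2)/(1+b)$ and the value of $\theta$, we obtain
\begin{align*}
q\|x_*-\hat x\|^2=\|\delta+\gamma\hat m\|^2&\le(1-q)^2\cE+U+2\gamma\theta(1-\theta)Z\\
&=(1-q)^2\cE+(\gamma^2-1)\|m\|^2-\frac{2\theta\gamma(\gamma-1)}{1+b}\bigl(Z+(1-b)\|\Delta\|^2\bigr)\\
&\le\frac{(1-q)^2}{4q}\bigl(\|m\|^2+4q\cE\bigr).
\end{align*}
The result follows from \eqref{eq:stat}.
\end{proof}

\begin{remark}
For $M=0$, compare the triple momentum variant TMM-GD in \cite[Section 4.2]{VGGT}. For $M=\partial g$, Prox-TMM \cite[Theorem 2.4]{UBDT} has the same geometric rate, with a constant that involves the unknown solution. The bound in Corollary \ref{cor:dist} can be evaluated at $x_0$, holds for every maximal monotone $M$, and has the optimal constant.
\end{remark}

\begin{thebibliography}{99}
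\bibitem{Dro} Y. Drori, Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360 (2026).
\bibitem{DT} Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization. J. Complexity 68 (2022); arXiv:2101.09740.
\bibitem{GJP} B. Grimmer, S. Jo, C. Park, On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671 (2026).
\bibitem{KOPR} J. Kim, A. Ozdaglar, C. Park, E. K. Ryu, Time-reversed dissipation induces duality between minimizing gradient norm and function value. NeurIPS (2023).
\bibitem{LPR} J. Lee, C. Park, E. K. Ryu, A geometric structure of acceleration and its role in making gradients small fast. NeurIPS (2021).
\bibitem{Roc} R. T. Rockafellar, Convex Analysis. Princeton University Press (1970).
\bibitem{SW} K. Shu, A. L. Wang, A unified theory of H-duality in first-order methods. arXiv:2609.03281 (2026).
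\bibitem{TD} A. Taylor, Y. Drori, An optimal gradient method for smooth strongly convex minimization. Math. Program. 199, 557--594 (2023).
\bibitem{THG17} A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 307--345 (2017).
\bibitem{THG18} A. B. Taylor, J. M. Hendrickx, F. Glineur, Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. J. Optim. Theory Appl. 178, 455--476 (2018).
\bibitem{UBDT} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor, An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929 (2026).
\bibitem{VFL} B. Van Scoy, R. A. Freeman, K. M. Lynch, The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett. 2, 49--54 (2018).
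\bibitem{VGGT} P. Vernimmen, F. Glineur, B. Goujaud, A. B. Taylor, Limited-memory first-order methods: identification, reconstruction, $H$-duality and application to optimized methods. arXiv:2611.21611 (2026).
\bibitem{ZZ} X. Zhang, H. Zhang, A new exact worst-case linear convergence rate of the proximal gradient method. arXiv:1902.09181 (2019).
\end{thebibliography}

\end{document}
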